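# Which Positional Encodings Are Universal? A Growth Criterion for Stacked Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings can be compared by asking which ones factor through which others. O'Neill (2025) makes this comparison using linear maps, and separately models stacked self-attention as a free monad. We combine the two ideas and ask which encodings generate all sinusoidal ones through a finite stack of causal softmax attention layers, uniformly over all positions. We answer this for every finite-dimensional encoding. An encoding that distinguishes its first two positions is universal if and only if the running maximum of its norm is eventually at least $n^\theta$ for some $\theta>0$. No regularity is assumed, and no feed-forward layers, normalisation or length-dependent temperature are used. Below the threshold, the attainable frequencies have Hausdorff dimension zero. We also determine exactly what each bounded affine monoid action generates. In particular, the strictly additive encoding $p_n=nv$ is universal, and no sinusoidal encoding is.

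## 1 Introduction

A transformer is supplied with one positional encoding, but its early layers can compute others. The supplied encoding therefore matters through everything that can be built from it.

O'Neill (2025) contrasts two kinds of encoding. Strictly additive encodings $p_n=nv$ come from a monoid acting by translations. Sinusoidal encodings are proposed as universal, in the sense that other injective encodings factor through them by a linear map. As he remarks, this may hold only on finite sets of positions. Indeed it cannot hold on all positions, because the linear images of one encoding lie in a finite-dimensional space of sequences. The same paper provides a richer class of maps, namely the colimit of the chain $\mathrm{id}\to F\to F^2\to\cdots$ of attention layers. This suggests a question: *which encodings are universal when the factorisation may pass through that colimit?*

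We restore the softmax and use a causal mask. Our results are as follows.

1. **A Complete Criterion for Universality.** Polynomial growth is necessary and sufficient (Theorem 3.1). The scalar encodings $n$, $n^{0.001}$ and $2^{\lfloor\log_2 n\rfloor}$ are all universal, although they never oscillate and the last is not injective.
2. **A Dichotomy for Frequencies.** An encoding generates either $\cos P(n)$ for every real polynomial $P$, or only a zero-dimensional set of frequencies.
3. **A Classification for Affine Monoid Actions.** Unbounded orbits are universal. Nonconstant bounded orbits are ordered by inclusion of their frequency groups (Theorem 4.1).

The main work is the sufficiency of polynomial growth. A single network must reproduce a phase at every position, starting from a signal that may grow very slowly, stay flat for long stretches and jump arbitrarily.

## 2 Background

### 2.1 Stacked Self-Attention

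Positions are $n=1,2,\dots$, and a *feature* is a real sequence. A *score* is a finite sum $s=\sum_i q_i\otimes k_i$ of query and key features, evaluated as $s(n,j)=\sum_i q_i(n)k_i(j)$. The head with score $s$ and value feature $v$ outputs

$$\operatorname{Att}(s;v)(n)=\frac{\sum_{j\le n}\exp(s(n,j))\,v(j)}{\sum_{j\le n}\exp(s(n,j))}.$$

The derivative with respect to the scores is a covariance. Hence, at each $n$, with maxima over $j\le n$,

$$|\operatorname{Att}(s;v)-\operatorname{Att}(s';v')|\le\max|v-v'|+\max|v|\,\max|s-s'|.\tag{1}$$

For a linear space $X$ of features, put

$$F(X)=X+\operatorname{span}\{\operatorname{Att}(s;v):s\in X\otimes X,\ v\in X\},\qquad T(X)=\bigcup_{L\ge0}F^L(X).$$

On the poset of feature spaces, $T$ is the least closure operator above $F$, that is, the free monad on $F$.

### 2.2 Positional Encodings

An *encoding* is a sequence $p_n\in\mathbb R^d$. Write $T(p)=T(X)$, where $X$ is spanned by $1$ and the coordinates of $p$. Its elements are exactly the scalar readouts of finite, causal, residual, attention-only networks with biases on the input $p_1,p_2,\dots$. To realise one, give each head its own residual coordinate. Let $\mathcal B(p)$ be the uniform closure of the bounded elements of $T(p)$, and let $c_0$ be the space of sequences tending to zero.

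An encoding is *affine* if $p_{n+1}=\alpha(p_n)$ for an affine map $\alpha$, so that it is an orbit of an affine action of $(\mathbb N,+)$. Translations give the additive encodings, and block rotations give the sinusoidal ones. By the Jordan form, an affine encoding either satisfies $\|p_n\|\ge cn$ for large $n$, with $c>0$, or is bounded and has the form

$$p_n=\sum_i c_i\lambda_i^n+o(1),\qquad |\lambda_i|=1,\quad 0\ne c_i\in\mathbb C^d,\tag{2}$$

with distinct $\lambda_i$. In the second case its *frequency group* $\Gamma(p)$ is the multiplicative group generated by the $\lambda_i$.

**Definition 2.1 (Universality).** A bounded encoding *factors through* $p$ if its coordinates lie in $\mathcal B(p)$. We call $p$ *universal* if every bounded affine encoding factors through it.

The network may depend on the target and the accuracy, but not on the sequence length.

### 2.3 Related Work

Vaswani et al. (2017) already note that shifts act linearly on their sinusoidal encoding. DeBenedetto and Chiang (2020) and Kogkalidis et al. (2024) develop this algebraic view. On bounded lengths, conversion between encodings falls under universal approximation (Yun et al., 2020).

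Over unbounded lengths, periodicity is usually supplied by hand. Bhattamishra et al. (2020) observe that the encoding $\cos\pi n$ suffices for period two but not for period four. Chiang and Cholak (2022) include that coordinate to compute parity. Periodic encodings are related to modular predicates by Yang, Chiang and Angluin (2024) for hard attention, and by Jerad et al. (2026) at finite precision.

The closest constructions use large encodings to make softmax nearly hard. Yang, Strobl, Chiang and Angluin (2024) simulate hard attention at fixed temperature, using encodings that include $(-1)^n$ and grow as fast as $n^3$. Kozachinskiy, Steifer and Wałęga (2026) compute parity using $(-1)^n$, $\log n$ and $n^{10}$, among other coordinates. In these works the encoding is designed for the task and already oscillates. Here it is arbitrary, and all oscillation must be produced by the network. We know of no earlier necessary and sufficient condition of this kind.

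Several of our tools are borrowed. Selecting a position with a parabolic score goes back at least to Barceló et al. (2024), and Kozachinskiy et al. (2026) use a parabola in $1/j$, as we do. Causal averaging yields $1/n$ in Kazemnejad et al. (2023). Extracting monomials by finite differences is classical (Pinkus, 1999), and our converse uses a parameter covering of the kind found in Edelman et al. (2022).

## 3 Universal Positional Encodings

### 3.1 The Growth Criterion

Write $M(n)=\max_{j\le n}\|p_j\|$.

**Theorem 3.1 (Universality Is Polynomial Growth).** *For an encoding with $p_1\ne p_2$, the following are equivalent.*

1. *$p$ is universal.*
2. *There is $\theta>0$ such that $M(n)\ge n^\theta$ for all large $n$.*
3. *$\mathcal B(p)$ contains $c_0$ and $\cos P(n)$ for every real polynomial $P$.*

If $p_1=p_2$, every element of $T(p)$ agrees at the first two positions, so $p$ is not universal. The theorem therefore decides every encoding.

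Condition 3 implies condition 1 by equation (2). Condition 1 implies condition 2 by Proposition 3.2 below. Appendix B proves the remaining implication in three steps.

- **Amplification.** At every large position, some head has a value distribution of polynomially large variance. Perturbing its query amplifies small signals.
- **Guessing.** Amplified queries select a few early positions. The indices of these positions encode the digits of an integer close to $P(n)/2\pi$, in a base that is a power of $n$.
- **Checking.** Different positions may need different amplifiers. However, the network can test whether a guess succeeded, and compactness joins the successful guesses into one finite network.

### 3.2 Below the Threshold

**Proposition 3.2 (Few Frequencies).** *Suppose condition 2 fails. Then the set of $\omega\in[0,\pi]$ for which some $f\in T(p)$ satisfies $\sup_n|f(n)-\cos\omega n|\le\frac14$ has Hausdorff dimension zero.*

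*Proof.* By countable stability of dimension, we may fix an architecture with $L$ layers and $D$ parameters, a bound on the parameters, and a compact interval of frequencies in $(0,\pi)$.

Put $M=1+M(N)$. Activations at positions up to $N$ are $O(M)$. If one layer is $\Lambda$-Lipschitz in the parameters, with $\Lambda\ge M$, then the next is $O(M^2\Lambda)$-Lipschitz by (1). So the parameter set splits into $O(M^{(2L+1)D})$ cells, on each of which the first $N$ outputs vary by at most $\frac14$.

Two frequencies served by one cell satisfy $|\cos\omega n-\cos\omega'n|\le\frac34$ for $n\le N$. Summing geometric series gives

$$\frac1N\sum_{n\le N}(\cos\omega n-\cos\omega'n)^2=1+O\Big(\frac1{N|\omega-\omega'|}\Big),$$

so $|\omega-\omega'|=O(1/N)$. For each $\theta>0$ there are infinitely many $N$ with $M(N)<N^\theta$. For these $N$, the frequencies are covered by $O(N^{\theta(2L+1)D})$ intervals of length $O(1/N)$. Let $\theta\to0$. ∎

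## 4 Encodings Given by Affine Monoid Actions

For bounded orbits, the generated space can be computed exactly.

**Theorem 4.1 (Classification of Affine Encodings).** *Let $p$ be a nonconstant affine encoding.*

1. *If $p$ is unbounded, it is universal.*
2. *If $p$ is bounded, $\mathcal B(p)$ is the closed span of $c_0$ and the real and imaginary parts of $\lambda^n$ for $\lambda\in\Gamma(p)$. A bounded affine encoding $q$ factors through $p$ if and only if $\Gamma(q)\subseteq\Gamma(p)$.*

The proof is in Appendix C.

For example, the frequencies $10000^{-2j/d}$ of Vaswani et al. are algebraic. Since $\pi$ is transcendental, their frequency group contains no root of unity other than $1$. No nonconstant periodic sequence factors through that encoding, whereas all of them factor through $p_n=n$.

## 5 Discussion

Stacking reverses the proposed ranking of additive and sinusoidal encodings. A sinusoidal encoding never leaves its countable frequency group, while one additive coordinate generates every frequency. The softmax is essential. Unnormalised causal linear attention produces only polynomials from $p_n=n$, and the bounded ones are constant.

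The result transfers to whole models. By (1), a transformer with continuous tokenwise maps is uniformly continuous on bounded inputs, with a modulus independent of length. Suppose it uses bounded token embeddings and a sinusoidal encoding. Then any universal encoding, stored in separate coordinates and processed by a finite attention stack, can replace the sinusoidal one to any accuracy on all inputs of all lengths.

**Scope and Future Directions.** We assume exact real arithmetic and make no claim about training. The compactness argument gives no explicit bound on network size. The proof of Proposition 3.2 shows that, for $p_n=n^\theta$ and almost every frequency, one needs $(2L+1)D\ge1/\theta$. The optimal depth as a function of $\theta$ remains open.

## Appendix A: Calculus of a Single Head

Write $T=T(p)$ and $\mathcal B=\mathcal B(p)$. The letters $c,C$ denote positive constants that may change from line to line.

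Fix $n$, and for real $x$ put $\Phi(x)=\operatorname{Att}(s+x\otimes k;v)(n)$. Then $\Phi'(x)$ is the covariance of $k$ and $v$ under the attention weights. More generally, $\Phi^{(r)}$ is a joint cumulant, bounded by $C_r\max|k|^r\max|v|$. When $v=k$ and the weights are $\pi_j$,

$$\Phi'(x)=\sum_{i<j}\pi_i\pi_j\,(k(i)-k(j))^2\ge0.\tag{3}$$

For $r\le m$, Taylor's theorem and a Vandermonde system give constants $\gamma_0,\dots,\gamma_m$, independent of $\Phi$, such that

$$\sum_{i=0}^m\gamma_i\Phi(ix)=\Phi^{(r)}(0)\,x^r+O\Big(|x|^{m+1}\sup_{|y|\le m|x|}|\Phi^{(m+1)}(y)|\Big).\tag{4}$$

We write $\operatorname{Var}_n$ and $\operatorname{Cov}_n$ for variance and covariance under uniform weights on $\{1,\dots,n\}$.

**Lemma A.1.** *Suppose $T$ contains $b\in c_0$ with $b(1)\ne0$ and $b(1)\ne b(2)$. Then $c_0\subseteq\mathcal B$.*

*Suppose also that, for some $s\in T\otimes T$ and bounded $k\in T$, the functions $x\mapsto\operatorname{Att}(s+x\otimes k;k)(n)$ converge locally uniformly to a smooth nonconstant $\varphi$. Then $\mathcal B$ is closed under products.*

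*Proof.* By (1), $\mathcal B$ is closed under attention. For $f,h\in\mathcal B$, the quotient $[\operatorname{Att}(\varepsilon f\otimes h;h)-\operatorname{Att}(0;h)]/\varepsilon$ tends uniformly to $\operatorname{Var}_n(h)f$. By iteration and polynomial approximation, $\psi(\operatorname{Var}_n h)f\in\mathcal B$ for every continuous $\psi$.

Take $f=h=b$, and let $\psi$ be a bump of height one shrinking to the point $0$. Since $\operatorname{Var}_n b$ vanishes only at $n=1$ and $b\to0$, the uniform limit is $b(1)\mathbf 1_{\{1\}}$. Next, $\operatorname{Var}_n\mathbf 1_{\{1\}}=(n-1)/n^2$ takes distinct, isolated values for $n\ge2$. Taking $f=1$ and suitable bumps gives every $\mathbf 1_{\{m\}}$, hence $c_0$.

For the second claim, $\varphi(f)\in\mathcal B$ for every bounded $f\in T$, because it differs from the output of a head by a null sequence. Since $\varphi$ is bounded and nonconstant, $\varphi''(x_0)\ne0$ for some $x_0$. Second differences of $\varphi(x_0+\varepsilon f)$ give $f^2\in\mathcal B$, and polarisation gives products. ∎

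## Appendix B: Proof That Polynomial Growth Suffices

Assume $p_1\ne p_2$ and condition 2. Let $p^i$ be the coordinates of $p$, and put

$$G(n)=1+\sum_i\Big(\max_{j\le n}p^i_j-\min_{j\le n}p^i_j\Big).$$

Then $G$ is nondecreasing and every element of $T$ is $O(G)$. After reducing $\theta$, we have $G(n)\ge n^\theta$ for large $n$.

We use filters on the positions that contain all cofinite sets. An estimate holds *along* a filter if it holds on one of its sets. A sequence is *small* if it is $O(n^{-\delta})$ for some $\delta>0$, and *negligible* if it is $O(n^{-K})$ for every $K$. A score is *supported* on a set of positions if the total attention weight outside that set is negligible. In B.1 the filter is the cofinite one unless stated otherwise.

### B.1 Basic Features

**Lemma B.1.** *There are $g,b\in T$ with the following properties.*

- *$g=G+O(\log 2n)$, $g(1)=0$, and $g(n)>0$ for $n\ge2$.*
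- *$b$ is everywhere positive and negligible, and $b(1)\ne b(2)$.*

*Moreover, $\mathcal B$ is an algebra containing $c_0$.*

*Proof.* The quantity $\log\sum_{j\le n}\exp v(j)$ equals $\operatorname{Att}(1\otimes v;v)(n)$ plus the entropy of the weights. So this output lies within $\log n$ of $\max_{j\le n}v(j)$. Take

$$g=\sum_i\big[\operatorname{Att}(1\otimes p^i;p^i)-\operatorname{Att}(-1\otimes p^i;p^i)\big].$$

It is positive for $n\ge2$ by (3).

The feature $b_1=\operatorname{Att}(-g\otimes g;g)$ vanishes at $1$ and is positive elsewhere. With $c=\min_{j\ge2}g(j)$, it is eventually at most $cn\exp(-cg(n))$, so it is negligible.

Let $\mu>0$ be the limit of $\operatorname{Att}(-1\otimes g;g)$, and put

$$b_2(n)=\mu-\operatorname{Att}(-1\otimes g;g)(n)=\frac{\sum_{j>n}(g(j)-\mu)\exp(-g(j))}{\sum_{j\le n}\exp(-g(j))}.$$

This is negligible, and it is positive at $n=1$ and at all large $n$. So $b=b_2+Cb_1$ works for large $C$. Finally, apply Lemma A.1 with $s=-1\otimes g$ and $k=b$. ∎

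Given a filter, let $\mathcal A$ be the space of sequences that, for every $K$, agree with an element of $T$ up to $O(n^{-K})$ along it. Put

$$\mathcal R=\{n^mx:\ m\in\mathbb N,\ x\in\mathcal A\text{ small}\}.$$

**Lemma B.2 (Arithmetic).** *Along any of our filters, $1/n\in\mathcal A$. If $x,y\in\mathcal A$ are small, then $x/n$ and $xy/n$ lie in $\mathcal A$. Hence $\mathcal R$ is an algebra containing $1$ and $n$.*

*Proof.* Let $m_r=\sum_jb(j)^r>0$ and $\Phi(x)=\operatorname{Att}(x\otimes b;b)(n)$. Up to negligible errors, $\Phi(0)=m_1/n$ and $\Phi^{(r)}(0)=P_r(1/n)$ for $r=1,2$, where

$$P_1(z)=m_2z-m_1^2z^2,\qquad P_2(z)=m_3z-3m_1m_2z^2+2m_1^3z^3.$$

By (1), and by (4) with $m$ arbitrarily large, $P_r(1/n)x^r\in\mathcal A$ for small $x\in\mathcal A$.

Since $P_1$ has a simple zero at $0$, every power series agrees to any prescribed order with a polynomial in $P_1$. So the small elements of $\mathcal A$ are stable under multiplication by convergent power series in $1/n$. The series $z$ and $z/P_2(z)$ give $x/n$ and $x^2/n$. Polarisation gives $xy/n$. ∎

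In particular, for integers $K>r\ge1$ there is $u_r\in T$ with $u_r(j)=j^{-r}+O(j^{-K})$. After adding a multiple of $b$, we also have $cj^{-r}\le u_r(j)\le Cj^{-r}$ for *all* $j$. We choose the accuracy $K$ as needed.

**Lemma B.3.** *There is a sequence $W$ with $cG/n^2\le W\le CG$ for large $n$, such that for each bounded $x\in T$ some element of $T$ equals $Wx+O(Gx^2)$. Consequently, for $r\ge3$ there is $w_r\in T$ with*

$$cG(j)j^{-r-2}\le w_r(j)\le CG(j)j^{-r}\quad\text{for all }j.$$

*Proof.* Put $S=\sum_{j\le n}b(j)$. For $1\le J<n$,

$$-n\operatorname{Cov}_n(b,\mathbf 1_{j>J})=S\,\frac{n-J}{n}-\sum_{J<j\le n}b(j).$$

This is at least $b(1)-S/\sqrt n$ if $J\le\sqrt n$. Otherwise it is at least $S/n$ minus a negligible term. Now $G-1$ is a nonnegative combination of these step functions, so $-\operatorname{Cov}_n(b,G)\ge cG/n^2$. Also $\operatorname{Cov}_n(b,g-G)=O(1)$.

Take $W=C-\operatorname{Cov}_n(b,g)$ with $C$ large. The required feature is $Cx+\operatorname{Att}(0;g)-\operatorname{Att}(x\otimes b;g)$. For $w_r$, take $x=u_r$ and add a multiple of $b$. ∎

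**Lemma B.4 (Lookup).** *Fix $\delta>0$, and take $u_1,u_2$ accurate to $O(j^{-10})$. Suppose $n^\delta\le t\le n-1$, $A\ge t^5$, and $|t-d|\le\frac25$ for an integer $d$. Then the score $-Au_2(j)+2(A/t)u_1(j)$ is supported on $\{d\}$, uniformly in $t$ and $A$.*

*Proof.* Up to a term independent of $j$, the score is $-AE(j)$, where $E(j)=u_2(j)-2u_1(j)/t+t^{-2}$. For $j\le\sqrt t$ we have $E(j)\ge c/t$. For $j>\sqrt t$ we have $E(j)=(1/j-1/t)^2+O(t^{-5})$. Thus $E(d)\le(\frac4{25}+o(1))t^{-4}$, while $E(j)\ge(\frac9{25}-o(1))t^{-4}$ for $j\ne d$. The weight outside $d$ is at most $n\exp(-t/6)$. ∎

### B.2 Scales and Amplifiers

Fix a nonprincipal ultrafilter $\mathcal U$. From now on, estimates hold along $\mathcal U$ unless stated otherwise. Every sequence has an *order*

$$\operatorname{ord}f=\lim_{\mathcal U}\frac{\log|f(n)|}{\log n}\in[-\infty,\infty].$$

Put $a=\operatorname{ord}G$. For $0<\tau\le1$ put $a_\tau=\operatorname{ord}G(\lceil n^\tau\rceil)\ge\theta\tau$, and let $a_0=\inf_\tau a_\tau$. Positions whose scores fall below the maximum by a gap of positive order carry negligible total weight.

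**Lemma B.5 (Scales).** *If $a<\infty$, the orders of the positive elements of $T$ are dense in $(-\infty,0)$.*

*Proof.* It suffices to find scores supported on $[n^\tau,n^{\tau'}]$, with $\tau>0$ and $\tau'$ arbitrarily small. Their outputs on the values $1,u_1,u_2,\dots$ have orders that decrease from $0$ in steps between $\tau$ and $\tau'$. Let $r$ be a large integer.

*Case $a_0=0$.* Use the score $-g\otimes u_r-1\otimes g$, and put $\sigma=a_{a/r}$. This number is positive and tends to $0$ as $r\to\infty$. The negated score $g(n)u_r(j)+g(j)$

- equals $n^{\sigma+o(1)}$ at $j=\lceil n^{a/r}\rceil$;
- is at least $n^{a/2-o(1)}$ for $j\le n^{a/(2r)}$;
- is at least $n^{2\sigma}/2$ for $j\ge n^{2\sigma/\theta}$.

So the score is supported on $[n^{a/(2r)},n^{2\sigma/\theta}]$.

*Case $a_0>0$.* Let $Z_r(j)=\sum_{i\le j}w_r(i)$, so that $Z_r(j)/j=\operatorname{Att}(0;w_r)(j)$ is a feature in $T$. By Lemma B.3,

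$$Z_r(j)\le CG(j),\qquad \operatorname{ord}Z_r\ge a_0,\qquad Z_r(j)=Z_r(n)-o(1)\ \text{ for } n^{2a/r}\le j\le n.\tag{5}$$

For the middle claim, use $Z_r(n)\ge w_r(\lceil n^\tau\rceil)$ and let $\tau\to0$. For the last, the tail is $O(G(n)j^{1-r})$.

Put $j_0=\lceil n^{2a/r}\rceil$. The score $Z_r(j)/j-g(n)w_r(j)$

- is negative for $j\le n^{a/(r+3)}$;
- is at least $Z_r(n)/j_0-n^{o(1)}$ at $j_0$;
- is at most $Z_r(n)/(2j_0)$ for $j\ge2j_0$.

For large $r$, the sequence $Z_r(n)/j_0$ has positive order. So the score is supported on $[n^{a/(r+3)},2j_0]$. ∎

**Lemma B.6 (Amplifier).** *There are $s\in T\otimes T$, $k\in T$ and a sequence $\Lambda\ge1$ with two properties.*

1. *Uniformly for $|x|\le1/\Lambda$, the score $s+x\otimes k$ is supported on $\{j:|k(j)|\le\Lambda\}$.*
2. *If $V$ is the variance of $k$ under the weights of $s$, then $\operatorname{ord}(V/\Lambda)>0$.*

*Proof. Case $a=\infty$.* Take $s=0$, $k=g$ and $\Lambda=1+\max_{j\le n}g(j)$. The pair of positions $1,n$ in (3) gives $V\ge g(n)^2/n^2$.

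*Case $a<\infty$ and $a_0>0$.* For large $r$, take $k(j)=Z_{4r}(j)/j$ and $\Lambda=Z_{4r}(n)$. Then $0<k(j)\le\Lambda$ for all $j\le n$, which gives property 1.

By Lemma B.5, choose a small positive $y\in T$ with $a/r<\operatorname{ord}(y\Lambda)<3a/(2r)$. Put $s=y\otimes k-g\otimes u_r$, with $u_r$ accurate to $O(j^{-3r})$. Define $t$ and $D$ by

$$t^{r-1}=\frac{r\,g(n)}{y\Lambda},\qquad D=\frac{y\Lambda}{t}.$$

For large $r$ we have $0.9\,a/r<\operatorname{ord}t<a/r$ and $0<\operatorname{ord}D<\operatorname{ord}t$. The score is negative for $j<n^{a/(2r)}$. For the other $j$, (5) gives

$$s(n,j)=D\,\psi(t/j)+o(1),\qquad\psi(z)=z-z^r/r.$$

On $z>0$, the function $\psi$ has its maximum $1-1/r$ at $z=1$, and $\psi(z)\le\frac12$ for $z\le\frac12$. So the score is supported below $2t$. The positions $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ score within $o(1)$ of the maximum, so each has weight at least $c/t$. Their values differ by at least $c\Lambda/t^2$. Hence $V\ge c\Lambda^2/t^6$, and $\operatorname{ord}(V/\Lambda)\ge a_0-6a/r>0$.

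*Case $a<\infty$ and $a_0=0$.* We first smooth out the jumps of $G$. Choose $\tau>0$ with $a_\tau<\theta/2$, then $0<\eta<\min(\tau,\theta/10)$, and an integer $m>a/\eta$. Put $\varepsilon=n^{-\eta}$.

Let $k$ and $H$ be the results of applying $\operatorname{Att}(0;\cdot)$ exactly $m$ times to $g$ and to $G$. Then $k\ge0$, $k(1)=0$ and $k=H+O(\log2n)$. The sequence $H$ is nondecreasing, with $cn^\theta\le H(n)\le G(n)$. Moreover,

$$H(j)=1+\sum_{J<j}(G(J+1)-G(J))\,\rho_J(j),\qquad \frac{(1-J/j)^m}{m!}\le\rho_J(j)\le(1-J/j)^m.$$

Here $\rho_J(j)$ is the probability that $m$ successive uniform draws $j\ge j_1\ge\dots\ge j_m$ all exceed $J$. The upper bound holds one draw at a time. The lower bound follows by counting such sequences, each of which has probability at least $j^{-m}$.

Suppose $(1-\varepsilon)j\le j'\le j\le n$. The terms with $1-J/j<2\varepsilon$ contribute at most $(2\varepsilon)^mG(n)=o(1)$ to $H(j)$. All other terms have $1-J/j'\ge\frac12(1-J/j)$. Therefore

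$$H(j')\ge cH(j).\tag{6}$$

Fix an integer $N>1/\eta$. By Lemma B.5, choose positive sequences $L_0,\dots,L_{2N}$ with $1/L_i\in T$ and with strictly increasing orders in $(\theta/2,3\theta/5)$. Let $J_i$ be the first $j$ with $k(j)\ge L_i(n)$. Then $n^\tau\le J_0\le\dots\le J_{2N}\le n$. By pigeonhole, some fixed odd $i$ satisfies $J_{i+1}\le n^\eta J_{i-1}$ along $\mathcal U$.

Take $s=-(1/L_i)\otimes k$ and $\Lambda=L_{i+1}$. Position $1$ has score zero. So the positions with $k(j)\ge\Lambda/2$ have negligible weight, even after adding $x\otimes k$ with $|x|\le1/\Lambda$. This proves property 1.

Those positions include every $j\ge J_{i+1}$. All scores are nonpositive, and those at $j<J_i$ are at least $-1$. So each $j<J_i$ has weight at least $c/J_{i+1}$. Now compare two groups.

- The positions $j<J_{i-1}$ have total weight at least $cn^{-\eta}$ and values below $L_{i-1}$.
- The positions $(1-\varepsilon)J_i\le j<J_i$ have total weight at least $cn^{-2\eta}$, since $\varepsilon J_i\to\infty$. By (6), their values are at least $cL_i$.

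Thus $V\ge cn^{-3\eta}L_i^2$, and $\operatorname{ord}(V/\Lambda)>\theta-3\eta-3\theta/5>0$. ∎

For this amplifier put $\Phi(x)=\operatorname{Att}(s+x\otimes k;k)(n)$. On its support, a perturbation $|x|\le1/\Lambda$ changes the weights by bounded factors. The remaining positions contribute negligibly to every moment when $a<\infty$, and there are none when $a=\infty$. So $\Phi'(x)\ge cV$ and $\Phi^{(r)}(x)=O(\Lambda^{r+1})$ for $|x|\le1/\Lambda$. By monotonicity,

$$\Phi(x)-\Phi(0)\ge cV\min(x,1/\Lambda)\qquad(x\ge0).\tag{7}$$

If $a<\infty$, put $\delta=\frac12\operatorname{ord}(V/\Lambda)$. Then

$$x\in\mathcal A\ \text{ and }\ Vx=O(n^\delta)\quad\Longrightarrow\quad Vx\in\mathcal A.\tag{8}$$

Indeed, $V$ and $\Lambda$ have finite order, so we may assume $x\in T$. Since $\Lambda x$ is small, the error $O(\Lambda|\Lambda x|^{m+1})$ in (4) falls below any prescribed power of $1/n$ once $m$ is large.

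### B.3 Guessing the Digits

A *pointer* is an integer sequence $d(n)\in[1,n]$ of positive order such that some score in $T\otimes T$ is supported on $\{d(n)\}$. Using the values $u_1$, at arbitrary accuracy, shows that $1/d\in\mathcal A$.

Let $\mathcal K$ be the algebra of quotients $f/h$, where $f,h\in\mathcal R$ and $h$ has finite order. It contains $n$, all pointers and their reciprocals.

**Lemma B.7.** *There is a positive $t_0\in\mathcal K$ of positive order such that every $t\in\mathcal K$ with $t_0/2\le t\le4t_0$ is within $1$ of a pointer.*

*Proof.* If $a=\infty$, take $t_0=n/5$. Otherwise use Lemma B.5 to choose $1/t_0\in T$ with $\gamma=\operatorname{ord}t_0\in(0,\min(\delta/5,1))$.

One of $t$ and $t+\frac12$ is within $\frac14$ of an integer along $\mathcal U$. Replace $t$ by that one. By Lemma B.4, it suffices to find $A_1,A_2\in T$ with $A_1/A_2=t+o(1)$ and $\operatorname{ord}A_1>5\operatorname{ord}t$. Write $t=x_1/x_2$, where $x_1,x_2\in\mathcal A$ are positive, of finite order, and $O(n^{-5})$.

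If $a=\infty$, apply Lemma B.3 to accurate approximations of the $x_i$. This gives $A_i=Wx_i(1+O(n^{-3}))$, and $W$ has infinite order.

If $a<\infty$, choose $m$ with $\operatorname{ord}(V^mx_1/n)>\delta$. By Lemma B.5 there is a small positive $y\in T$ with

$$5\gamma<\operatorname{ord}(V^mx_1y/n)<\delta.$$

Lemma B.2 and $m$ applications of (8) put both sequences $V^mx_iy/n$ in $\mathcal A$. Let the $A_i$ be accurate approximations of them. ∎

**Lemma B.8 (Digits).** *For every real polynomial $P$, there are pointers $d_1,\dots,d_\ell$ and a polynomial $I$ with integer coefficients such that $|P(n)-I(d_1,\dots,d_\ell)|\le1$.*

*Proof.* Let $B$ be a pointer within $1$ of $t_0$. Choose $m$ so that $r_m=P(n)$ satisfies $|r_m|\le B^m$. Suppose $r_{i+1}\in\mathcal K$ and $|r_{i+1}|\le B^{i+1}$. Then $2B+r_{i+1}/B^i$ lies in $[B,3B]$, so it is within $1$ of a pointer $d$. Put $r_i=r_{i+1}-(d-2B)B^i$. Then $r_i\in\mathcal K$ and $|r_i|\le B^i$. Continue down to $i=0$. ∎

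### B.4 Checking the Guess

Let $\mathcal U'$ be a nonprincipal ultrafilter that gives every element of $\mathcal B$ the same limit as $\mathcal U$ does.

**Lemma B.9 (Signs).** *If $f\in T$ and $f\ge n^{-C}$ along $\mathcal U$, then $f>0$ along $\mathcal U'$.*

*Proof.* Using the amplifier, iterate the operation

$$f\mapsto\operatorname{Att}(s+f\otimes k;k)-\operatorname{Att}(s;k).$$

By (7), finitely many steps give $f^*\in T$ that is positive and of positive order along $\mathcal U$. By (3), $f^*(n)\le0$ at *every* position where $f(n)\le0$.

The bounded feature $h=\operatorname{Att}(f^*\otimes b;b)$ tends to $\max b>0$ along $\mathcal U$, because the largest value of $b$ is isolated from its other values. So $h$ has the same limit along $\mathcal U'$. But wherever $f(n)\le0$, (3) gives $h(n)\le\operatorname{Att}(0;b)(n)=O(1/n)$. ∎

**Lemma B.10 (Transfer).** *Let $d_1,\dots,d_\ell$ be pointers and $Q$ a real polynomial, with $Q(n,d_1,\dots,d_\ell)\ge c>0$ along $\mathcal U$. Then there are integer sequences $d_i'$ with $Q(n,d_1',\dots,d_\ell')\ge-o(1)$ along $\mathcal U'$.*

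*Proof.* Let $s_i$ be a score supported on $d_i$. Choose an integer $r$ with $r\operatorname{ord}d_i>1$ for all $i$. Lemma B.9, applied to $u_1-\operatorname{Att}(s_i;u_r)$, gives $\operatorname{Att}(s_i;u_r)=O(1/n)$ along $\mathcal U'$.

Fix a large $K$. Take a version $u$ of $u_1$ accurate to $O(j^{-rK})$, and put $y_i=\operatorname{Att}(s_i;u)$. By Jensen's inequality, $y_i=O(n^{-1/r})$ along both ultrafilters. Along $\mathcal U$ we have $y_i=1/d_i+O(n^{-K})$.

By (3), the feature $v_i=\operatorname{Att}(s_i+1\otimes u;u)-y_i$ is, at every position, within constant factors of the variance of $u$ under $s_i$. It is negligible along $\mathcal U$. Applying Lemma B.9 to $u_{2K}-v_i$ shows that this variance is $O(n^{-2K})$ along $\mathcal U'$. So, along $\mathcal U'$, some position $d_i'\le n$ satisfies $u(d_i')=y_i+O(n^{-K})$. This forces $d_i'\ge cn^{1/r}$, and hence $y_i=1/d_i'+O(n^{-K})$.

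For $K$ large in terms of $Q$, the sequence $q=Q(n,1/y_1,\dots,1/y_\ell)$ therefore equals $Q(n,d)+o(1)$ along $\mathcal U$ and $Q(n,d')+o(1)$ along $\mathcal U'$.

The product $(y_1\cdots y_\ell)^{\deg Q}q$ is a polynomial in $n$ and the $y_i$. Apply Lemma B.2 along the filter $\mathcal U\cap\mathcal U'$. For some $m$, the sequence

$$x=n^{-m}(y_1\cdots y_\ell)^{\deg Q}q$$

lies in $\mathcal A$ for that filter. Since $y_i\ge c/n$, we have $x\ge3n^{-m'}$ along $\mathcal U$ for some integer $m'$. Choose $f\in T$ within $n^{-m'}$ of $x-n^{-m'}$ along both ultrafilters. Lemma B.9 gives $x\ge f>0$ along $\mathcal U'$. Hence $q>0$ there. ∎

**Completion of the proof of Theorem 3.1.** Bounded sequences are the continuous functions on the compact space of ultrafilters. By the Stone–Weierstrass theorem, the closed unital algebra $\mathcal B$ contains every bounded sequence whose limits agree on each pair of ultrafilters that $\mathcal B$ fails to separate. Since $c_0\subseteq\mathcal B$, only nonprincipal pairs $\mathcal U,\mathcal U'$ need be considered.

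Given $P$, take $I$ and the pointers $d$ from Lemma B.8, and put $\xi=\lim_{\mathcal U}(P(n)-I(d))$. For any $\varepsilon>0$, apply Lemma B.10 to

$$Q(n,d)=\varepsilon^2-(P(n)-I(d)-\xi)^2.$$

Since $I(d')$ is an integer, $P(n)-\xi$ is within $\varepsilon+o(1)$ of an integer along $\mathcal U'$. So $\cos2\pi P(n)$ tends to $\cos2\pi\xi$ along both ultrafilters, and it belongs to $\mathcal B$. Rescaling $P$ gives condition 3. ∎

## Appendix C: Proof of the Classification of Affine Encodings

A nonconstant orbit has $p_1\ne p_2$. An unbounded one grows at least linearly, so Theorem 3.1 gives part 1. Now let $p$ have the form (2), and let $\mathcal C$ be the closed span described in part 2.

*The inclusion $\mathcal B\subseteq\mathcal C$.* Let $H$ be the compact subgroup of the torus generated by $\zeta=(\lambda_i)_i$. Consider sequences $\hat f(\zeta^n)+o(1)$ with $\hat f$ continuous on $H$. They include the coordinates of $p$, and they lie in $\mathcal C$ by Stone–Weierstrass.

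By Weyl's criterion, $\zeta^n$ is equidistributed for Haar measure on $H$. For a vector of keys $k$ and a value $v$ of this form, and a constant query vector $x$, the output of the head converges to

$$\varphi(x)=\frac{\int_H\exp(x\cdot\hat k)\,\hat v}{\int_H\exp(x\cdot\hat k)}.$$

By (1), the convergence is locally uniform in $x$. Queries $\hat q(\zeta^n)+o(1)$ therefore produce $\varphi(\hat q(\zeta^n))+o(1)$. So every element of $T$ has the stated form.

*The inclusion $\mathcal C\subseteq\mathcal B$.* Suppose $\Gamma(p)$ is trivial. Then $p_n$ converges to a fixed point $p_\infty\ne p_1$. A generic linear functional of $p_n-p_\infty$ satisfies the first hypothesis of Lemma A.1, which gives the claim.

Otherwise, note that the span of $1$ and the coordinates of $p$ is shift-invariant. Decomposing it under the shift shows that it contains the real and imaginary parts of each $\lambda_i^n$. Choose a combination $v$ of these with $v(1)\ne v(2)$. For key and value $v$, the limit $\varphi$ is smooth and strictly increasing. Pick $x_0$ with $\varphi(x_0)\ne v(1)$. Then Lemma A.1 applies with

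$$b=\operatorname{Att}(x_0\otimes v;v)-\varphi(x_0),\qquad s=0,\qquad k=v.$$

So $\mathcal B$ is a closed algebra containing $c_0$ and the real and imaginary parts of each $\lambda_i^n$. It therefore contains $\mathcal C$.

Finally, if $|\lambda|=1$ and $\lambda\notin\Gamma(p)$, every $f\in\mathcal C$ satisfies $\frac1N\sum_{n\le N}f(n)\lambda^{-n}\to0$. Writing $q$ in the form (2) shows that its coordinates lie in $\mathcal C$ exactly when $\Gamma(q)\subseteq\Gamma(p)$. ∎
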